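# A short proof of the second-order optimality criterion for ℓ-stable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bednařík and Pastor characterized isolated minimizers of order 2, in terms of lower Dini and Peano derivatives, for functions on $\mathbb R^N$ that are continuous near the point in question and ℓ-stable at it. We derive both implications of their theorem from one inequality, proved by maximizing a function on a segment. Neither Rademacher's theorem nor any differentiability property of ℓ-stable functions is needed.

**Keywords** ℓ-stable function · Dini derivative · Peano derivative · Isolated minimizer of order 2

**Mathematics Subject Classification (2000)** 49K10 · 26B05

## 1 Introduction and preliminaries

A second-order test that examines one ray at a time is convenient in nonsmooth optimization, but it is valid only if neighbouring rays can be compared. Ben-Tal and Zowe [4] and Ginchev, Guerraggio and Rocca [7] secured such a comparison by Lipschitz-type assumptions on the gradient. Bednařík and Pastor [2] replaced these by ℓ-stability, a condition on the lower Dini derivative. This paper gives a simpler proof of their main theorem.

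We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^N$, $S$ for the unit sphere, and $B(x,r)$ for the closed ball with centre $x$ and radius $r$. The lower Dini derivative of $f:\mathbb R^N\to\mathbb R$ is

$$
f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}.
$$

It is positively homogeneous in $h$, and $f^\ell(x;0)=0$. When it is finite, the lower second-order Peano derivative is

$$
\underline f'^{\,\ell}_P(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2}.
$$

A point $x$ is an *isolated minimizer of order 2* for $f$ (see [1]) if, for some $A>0$, the inequality $f(y)\ge f(x)+A\|y-x\|^2$ holds for all $y$ near $x$.

The model for the result of [2] is the following criterion.

**Theorem 1** ([7, Theorem 2]) *Suppose that $f:\mathbb R^N\to\mathbb R$ has a Lipschitz gradient near $x$. Then $x$ is an isolated minimizer of order 2 for $f$ exactly when $f'(x)=0$ and $\underline f'^{\,\ell}_P(x;h)>0$ for all $h\in S$.*

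In [2, Theorem 6] the criterion is extended to functions that are continuous near $x$ and ℓ-stable at $x$; this is Theorem 2 below. Sufficiency is proved there by compactness and a mean value theorem for Dini derivatives. Necessity rests on the strict differentiability of $f$ at $x$, which is obtained through Rademacher's theorem.

The shortest treatment known to us is Ivanov's [8, Lemma 2 and Theorem 4]. He proves sufficiency with Diewert's mean value theorem [5], but for necessity he quotes the differentiability result of [2]. It is also known that the continuity assumption is redundant [3] and that the differentiability result extends to normed spaces [10]. For constrained and vector problems, see [6, 11].

Our aim is to prove the whole theorem without passing through differentiability. Section 2 contains the complete proof, which uses only the Weierstrass maximum theorem and the compactness of $S$. Section 3 compares it with the earlier proofs and records some by-products.

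## 2 Main result

**Definition 1** ([2]) A function $f:\mathbb R^N\to\mathbb R$ is *ℓ-stable at $x$* if there are $\delta,K>0$ such that, for all $y\in B(x,\delta)$ and $v\in\mathbb R^N$, the derivative $f^\ell(y;v)$ is finite and

$$
|f^\ell(y;v)-f^\ell(x;v)|\le K\|y-x\|\,\|v\|. \tag{1}
$$

In [2] the condition is written for $v\in S$, which is equivalent by homogeneity.

The first step in the next proof is Rolle's classical argument, in the form adapted to Dini derivatives by Diewert [5].

**Lemma 1** *Let $f$ be continuous on $B(x,\delta)$ and satisfy (1) there. If $0<t\le\delta$ and $a,b\in B(x,t)$, then*

$$
f(b)-f(a)\ \ge\ f^\ell(x;b-a)-Kt\|b-a\|. \tag{2}
$$

*Proof* Put $v=b-a$ and

$$
\varphi(s)=f(a+sv)-s\,\bigl(f(b)-f(a)\bigr),\qquad s\in[0,1].
$$

Since $\varphi$ is continuous and $\varphi(0)=\varphi(1)$, it attains its maximum at some $s<1$. Its right difference quotients at $s$ are nonpositive, so $f^\ell(a+sv;v)\le f(b)-f(a)$. Now apply (1) at $y=a+sv\in B(x,t)$. □

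**Theorem 2** ([2, Theorem 6]) *Suppose that $f:\mathbb R^N\to\mathbb R$ is continuous near $x$ and ℓ-stable at $x$. Then $x$ is an isolated minimizer of order 2 for $f$ if and only if*

$$
f^\ell(x;h)=0\quad\text{and}\quad \underline f'^{\,\ell}_P(x;h)>0,\qquad\forall h\in S. \tag{3}
$$

*Proof* We may assume that $x=0$ and $f(0)=0$, and take $\delta$ so small that Lemma 1 applies.

*Necessity.* Let $f(y)\ge A\|y\|^2$ near $0$, with $A>0$, and let $h\in S$. Clearly $f^\ell(0;h)\ge0$. For small $t>0$, inequality (2) with $a=-th$ and $b=0$ gives

$$
0\ \ge\ -f(-th)\ \ge\ tf^\ell(0;h)-Kt^2. \tag{4}
$$

Dividing by $t$ and letting $t\downarrow0$, we get $f^\ell(0;h)=0$. Hence $\underline f'^{\,\ell}_P(0;h)=\liminf_{t\downarrow0}2f(th)/t^2\ge2A>0$.

*Sufficiency.* Assume (3), and let $\alpha=\liminf_{y\to0,\,y\neq0}f(y)/\|y\|^2\in[-\infty,+\infty]$. Choose $t_n\in(0,\delta]$ and $h_n\in S$ with $t_n\to0$ and $f(t_nh_n)/t_n^2\to\alpha$. Passing to a subsequence, we have $h_n\to h\in S$. Since $f^\ell(0;\cdot)=0$, inequality (2) with $t=t_n$, $a=t_nh$ and $b=t_nh_n$ reads

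$$
\frac{f(t_nh_n)}{t_n^2}\ \ge\ \frac{f(t_nh)}{t_n^2}-K\|h_n-h\|. \tag{5}
$$

Therefore $\alpha\ge\frac12\underline f'^{\,\ell}_P(0;h)>0$. For any $A\in(0,\alpha)$ we then have $f(y)\ge A\|y\|^2$ near $0$. □

## 3 Comparisons and examples

The proof in [2] starts from a quoted monotonicity theorem and derives three mean value statements from it (Lemmas 1–4 there). For necessity it continues with a uniform bound on the Dini derivatives (Lemma 5), a local Lipschitz estimate (Proposition 1), and strict differentiability via Rademacher's theorem (Proposition 2). The necessity argument in [8, Theorem 4] inherits this whole chain.

Here the mean value statements are reduced to Lemma 1, and the rest of the chain is replaced by the single line (4). The idea is to use the segment that *ends* at the minimizer. If $f^\ell(x;h)$ were positive, ℓ-stability would force $f$ to increase as it arrives at $x$ in the direction $h$, which is impossible at a minimum. For this it matters that $\varphi$ is maximized. Minimizing it, as in the form of Diewert's theorem used in [8], bounds a Dini derivative from below, whereas necessity calls for a bound from above.

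The sufficiency part is the compactness argument of [2] and [8] in a shortened form, and we claim no new idea for it. Written as above, it also identifies the supremum of the admissible growth constants. The resulting formula can alternatively be deduced from [8, Lemma 2] and [9, Proposition 5.4].

**Corollary 1** *Suppose that $f:\mathbb R^N\to\mathbb R$ is continuous near $x$ and ℓ-stable at $x$, and that $f^\ell(x;\cdot)=0$. Then, in $[-\infty,+\infty]$,*

$$
\liminf_{y\to x,\ y\ne x}\frac{f(y)-f(x)}{\|y-x\|^2}=\frac12\min_{h\in S}\underline f'^{\,\ell}_P(x;h).
$$

*Proof* Denote the left side by $\alpha$. Restricting $y$ to a ray gives $\alpha\le\frac12\underline f'^{\,\ell}_P(x;u)$ for every $u\in S$. The derivation of (5) did not use the positivity in (3), and it provides one $h\in S$ satisfying the opposite inequality. □

*Remark 1* In Theorem P of [2], which comes from [7], each $h\in S$ is required to satisfy either $f^\ell(x;h)>0$ or the two conditions in (3). Under the assumptions of Theorem 2 this requirement is equivalent to (3). Indeed, it implies $f^\ell(x;\cdot)\ge0$, while the second inequality in (4) needs no minimality and yields $f^\ell(x;-h)\le-f^\ell(x;h)$. Thus $f^\ell(x;\cdot)=0$.

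Continuity entered our proof only through the continuity of $f$ on segments. We can therefore also recover quickly the fact, due to [3], that this assumption may be dropped.

**Proposition 1** *If $f$ satisfies the conditions of Definition 1 on $B(x,\delta)$, then it is continuous on every segment in $B(x,\delta)$. Consequently, Lemma 1, Theorem 2 and Corollary 1 remain true without their continuity assumptions.*

*Proof* Take distinct $a,b\in B(x,\delta)$, and define $v$ and $\varphi$ as in Lemma 1. Since $f^\ell(y;\pm v)>-\infty$ at every point $y$ of the segment, $\varphi$ is lower semicontinuous. As $\varphi(0)=\varphi(1)$, it attains its minimum at some $s<1$. Its right difference quotients at $s$ are nonnegative, so by (1)

$$
f(b)-f(a)\le f^\ell(a+sv;v)\le f^\ell(x;v)+K\delta\|v\|.
$$

Apply this, in both orders, to any two points of a segment in $B(x,\delta)$ with direction $h\in S$. It follows that $f$ is Lipschitz on that segment, with constant $\max\{|f^\ell(x;h)|,|f^\ell(x;-h)|\}+K\delta$. □

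Finally, estimate (5) uses the first power of $\|y-x\|$ in (1), and no smaller power would do. The next example is [8, Example 2] with the exponent $3/2$ replaced by a parameter.

*Example 1* For $1<p<2$, define $f:\mathbb R^2\to\mathbb R$ by

$$
f(y_1,y_2)=\bigl|\,y_2-|y_1|^{2/p}\bigr|^{p}.
$$

This function is of class $C^1$, with $f'(0)=0$ and $\|f'(y)\|\le C\|y\|^{p-1}$ near $0$ for some $C>0$. Thus (1) holds at $x=0$ with $\|y\|^{p-1}$ in place of $\|y\|$.

The derivative $\underline f'^{\,\ell}_P(0;h)$ equals $2$ for $h=(\pm1,0)$ and $+\infty$ for all other $h\in S$, so (3) is satisfied. Nevertheless, $f$ vanishes on the curve $y_2=|y_1|^{2/p}$, and $0$ is not even a strict local minimizer.
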